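# Elementary Gaussian approximation of the two-sample Wasserstein distance

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof that the Wasserstein cost between two samples of size $h$ is close in distribution to the maximum of a Gaussian process. The proof combines Taylor's formula, a nested soft maximum and the ordinary central limit theorem (CLT). It imports no quantitative CLT and no anti-concentration inequality.

Shvetsov, Buzun and Dylov state such a theorem, with rate $(\log h/h)^{1/(6+7d/p)}$, for every dimension $d$ and power $p$. In that generality it is false. We show that it holds exactly when $d=1$ and $p_*\le p\le1$, where $p_*=(\sqrt{93}-3)/12\approx0.554$. Our proof covers this whole range, and at $d=p=1$ it raises the exponent from $1/13$ to $1/6$. With a corrected Gaussian maximum, the same proof gives the stated rate for $d\le3$ and all $p\ge p_*d$, at thresholds bounded away from zero.

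## 1 Introduction

A change point in a data stream can be found by comparing the two halves of a sliding window. If the comparison uses optimal transport, the alarm threshold depends on the null distribution of an empirical Wasserstein distance. Shvetsov, Buzun and Dylov support their detector with a Gaussian approximation of this distribution [1, Theorem 2]. Our aim is to prove that approximation by elementary means wherever it is true.

Let $X$ and $Y$ be independent i.i.d. samples of size $h\ge2$ from a law $\mu$ with bounded support in $\mathbb R^d$. For $p>0$ put $T=\sqrt h\,W_p^p(X,Y)$, where $W_p^p$ is the optimal transport cost between the empirical measures for the cost $\|x-y\|^p$. We identify a pair $(u,v)$ with the function $f(x,y)=u(x)+v(y)$. Let $G(f)$ be the centered Gaussian process with the covariance of $f(X_1,Y_1)$, and let

$$\Phi_p=\{(u,v):|u(x)+v(y)|\le\|x-y\|^p\ \ \forall x,y\in\mathbb R^d\},\qquad M_\Phi=\sup_{\Phi_p}G .$$

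Suprema of $G$ are taken over countable dense subclasses. The theorem of [1] asserts that

$$\sup_t\big|\mathbb P(T>t)-\mathbb P(M_\Phi>t)\big|\le C_A\,O\big((\log h/h)^{\kappa}\big),\qquad \kappa=\frac1{6+7d/p}. \tag{1}$$

Three points about the printed statement need to be fixed.

- It writes $G(f)=\langle u,Z_1^T\psi\rangle+\langle v,Z_2^T\psi\rangle$ with $Z_i\sim\mathcal N(0,\mathbb E\psi\psi^T(X_1))$. This is our $G$ when $\psi$ is an orthonormal basis of the mean-zero functions in $L^2(\mu)$ and $Z_1,Z_2$ are independent, like the samples they replace. If the basis also spans the constants, the pairs $(c,-c)$ make $C_A$ infinite and the bound is empty.
- It has a stray factor $\sqrt h$ on the Gaussian side, which we drop.
- Its factor $C_A$ is of the order of $\mathbb EM_\Phi$ plus a logarithmic term that is at least one. We say that (1) *holds for $(d,p)$* if it holds for every $\mu$ with $\mathbb EM_\Phi<\infty$, with constants depending on $\mu$. Our proof needs no logarithmic term, and our counterexamples allow any power of $\log h$.

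Limit laws for $T$ were obtained by Sommerfeld and Munk [2] on finite spaces, and by Hundrieser et al. [3] for Donsker classes of potentials. Imaizumi et al. [4] study $W_1$ in general dimension under another normalization. The argument of [1] rests on the high-dimensional CLT and the anti-concentration inequality of Chernozhukov, Chetverikov and Kato [5, 6], who treat non-centered suprema in [7]. CLT rates in spaces of continuous functions are a classical subject [8], and in infinite dimension convergence can be arbitrarily slow [9].

Our devices also have precedents. The replacement method is Lindeberg's. Logistic cutoffs of a soft maximum appear in [10, 11], and bounding the error by the mass near the threshold is familiar from [5]. Nesting exponential weights along a chain of nets comes from online prediction [12].

The delicate step is the passage to a finite net. The proof in [1] charges $O(\varepsilon)$ for an $\varepsilon$-net, but the normalized processes have no bounded Lipschitz constant in $f$. We take a net so fine that the trivial bound $\sqrt h\,\varepsilon$ suffices, and we smooth each of its scales separately. The derivatives of the logistic cutoff are dominated by its own density, so the replacement errors can then be summed directly. Section 2 contains the proof, and Section 3 refutes (1) in all remaining cases.

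## 2 Methodology

By scaling, we take the data in $Q=[0,1]^d$. In this section $Y$ may have a different law $\nu$, and we assume

$$s:=d/\min(p,2)<2 .$$

The letters $C,c$ denote positive constants depending only on $d$ and $p$.

### 2.1 The first step: arrange the potentials in a tree

Put $v^*(x)=\inf_{y\in Q}(\|x-y\|^p-v(y))$, and let $\mathcal F$ consist of the pairs with $u=v^*$, $v=u^*$ and $u(0)=0$. This class contains $0$ and is uniformly bounded and uniformly Hölder. Kantorovich duality [13] states that $W_p^p(\mu,\nu)=\max_{\mathcal F}\int f\,d(\mu\otimes\nu)$ for all laws on $Q$.

Extend the samples to infinite sequences and set

$$b(f)=\sqrt h\,\mathbb Ef(X_1,Y_1),\qquad \xi_i(f)=f(X_i,Y_i)-\mathbb Ef(X_1,Y_1),\qquad S_n=n^{-1/2}\sum_{i\le n}\xi_i .$$

The statistic and its Gaussian counterpart are

$$T=\sup_{\mathcal F}(b+S_h),\qquad M=\sup_{\mathcal F}(b+G).$$

For $p\le1$ the cost is a metric, so $\mathcal F$ consists of the pairs $(u,-u)$ with $|u(x)-u(y)|\le\|x-y\|^p$ and $u(0)=0$. As functions $f$, these are the restrictions of the members of $\Phi_p$. Hence **$M=M_\Phi$ when $p\le1$ and $\mu=\nu$**. For $p>1$, the class $\Phi_p$ is not the dual class, and $M$ is the corrected maximum.

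The class $\mathcal F$ has uniform $\varepsilon$-nets of log-cardinality at most $C\varepsilon^{-s}$ for $\varepsilon\le1$. We recall the argument from [14]. It uses Bronshtein's theorem [15]: the convex functions on $Q$ with given bounds on their values and Lipschitz constants have such nets with exponent $d/2$.

- For $p\ge2$, apply that theorem to $C\|x\|^2-u$.
- For $p<2$ and $\delta\le1$, replace the cost in $u=v^*$ by $(\|x-y\|^2+\delta^2)^{p/2}$. The resulting $u_\delta$ is within $\delta^p$ of $u$, and $p\|x\|^2/2-\delta^{2-p}u_\delta$ is convex, bounded by $C$ and $C$-Lipschitz. A $\delta^2$-net of these functions gives a $2\delta^p$-net for $u$ of log-cardinality at most $C\delta^{-d}$.

The same applies to $v$.

We also use Dudley's bound [16]. If a centered Gaussian process vanishes at one index, has variances at most $\delta^2$ and has $L^2$-entropy at most $C\varepsilon^{-s}$, then it has a continuous version with $\mathbb E\sup|\cdot|\le C\delta^{1-s/2}$. We take this version of $G$.

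Let $\mathcal F_0=\{0\}$, and extend $\mathcal F_{k-1}$ to a maximal $2^{-k}$-separated subset $\mathcal F_k$ of $\mathcal F$. Then $\log|\mathcal F_k|\le C2^{ks}$. The *parent* of $g\in\mathcal F_k$ is a nearest point of $\mathcal F_{k-1}$. Every node has a child, namely itself, and the descendants of a level-$k$ node lie within $C2^{-k}$ of it.

### 2.2 The second step: smooth the maximum

Let $K$ be the least integer with $2^{Ks}\ge h$, and define

$$r=h^{-1/6}\sum_{k=0}^K2^{k(2s/3-1)}\asymp\begin{cases}h^{-1/6},&s<3/2,\\ h^{-1/6}\log h,&s=3/2,\\ h^{1/2-1/s},&s>3/2.\end{cases}$$

The first and last terms of the sum give $r\ge h^{-1/6}$ and $r\ge\sqrt h\,2^{-K}$.

Call $\xi\in\mathbb R^{\mathcal F_K}$ *admissible* if $\xi(0)=0$ and $|\xi(f)-\xi(g)|\le2\|f-g\|_\infty$. The $\xi_i$ and their averages are admissible.

**Lemma 1 (Smoothing).** *There is a smooth $F:\mathbb R^{\mathcal F_K}\to\mathbb R$ such that, for all $z$ and all admissible $\xi$,*

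$$|F(z)-\max z|\le Cr,\qquad|\partial_\xi^jF(z)|\le Cr\,h^{j/6}\quad(j=1,2,3).$$

*Proof.* Put $\beta_k=h^{1/6}2^{k(1+s/3)}$ and define, from the leaves upward,

$$F_{K,f}(z)=z(f),\qquad F_{k-1,f}=\frac1{\beta_k}\log\sum_{g\text{ child of }f}e^{\beta_kF_{k,g}},\qquad F=F_{0,0}.$$

Then $0\le F(z)-\max z\le\sum_{k\le K}\beta_k^{-1}\log|\mathcal F_k|\le Cr$.

Write primes for $\partial_\xi$. Let $\langle\cdot\rangle$ be the average over the children $g$ with weights proportional to $e^{\beta_kF_{k,g}}$, and put $\Delta=F'_{k,g}-\langle F'_{k,g}\rangle$. Differentiation gives

$$\begin{aligned}
F'_{k-1,f}&=\langle F'_{k,g}\rangle,\\
F''_{k-1,f}&=\langle F''_{k,g}\rangle+\beta_k\langle\Delta^2\rangle,\\
F'''_{k-1,f}&=\langle F'''_{k,g}\rangle+3\beta_k\langle\Delta F''_{k,g}\rangle+\beta_k^2\langle\Delta^3\rangle .
\end{aligned}$$

By the first line, each first derivative is an average of $\xi$ over descendant leaves. Thus $|F'|\le C$ and $|\Delta|\le C2^{-k}$. The second line gives

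$$0\le F''_{k,g}\le C\sum_{j>k}\beta_j4^{-j}\le C\beta_k4^{-k},$$

so $F''\le Ch^{1/6}$. The third gives $|F'''|\le C\sum_{k\le K}\beta_k^28^{-k}\le Cr\sqrt h$. Since $r\ge h^{-1/6}$, all three bounds follow. ∎

### 2.3 Gaussian approximation

For finitely supported laws, the Gaussian limit is known from [2]. To obtain a rate for general laws we need one more lemma, on the density of $M$.

The lemmas quoted in [1] assume a positive lower bound on the variances. This cannot hold on all of $\Phi_p$, which contains $0$. We say that $M$ has *variance floor* $\underline\sigma>0$ if it is almost surely unchanged on restricting the supremum to those $f$ with $\operatorname{Var}G(f)\ge\underline\sigma^2$. Part (a) below recovers the form of $C_A$ under this assumption. Parts (b) and (c) do without it.

**Lemma 2 (Anti-concentration).**

*(a) Under a variance floor, $M$ has a density bounded by $\underline\sigma^{-2}\,\mathbb E\sup_{\mathcal F}G$.*

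*(b) If $\mu=\nu$, then $M$ has a density on $(0,\infty)$ bounded by $C(1+t^{-C})$.*

*(c) If $\mu=\nu$ is not a point mass and $p\le1$, then $M$ has a bounded density.*

*Proof.* (a) First take a finite subclass. Then $M=q(Z)$, where $Z$ is standard Gaussian, $q(z)=\max_j(b_j+a_j\cdot z)$ and $\|a_j\|\ge\underline\sigma$. Let $\phi$ be a distribution function with a smooth compactly supported density. Since $q$ is convex, its Laplacian is a nonnegative measure, and Gaussian integration by parts gives

$$\underline\sigma^2\,\mathbb E\phi'(M)\le\mathbb E\big[\phi'(M)\|\nabla q(Z)\|^2\big]\le\mathbb E\big[\phi(M)\,Z\cdot\nabla q(Z)\big]\le\mathbb E\sup_{\mathcal F}G .$$

The resulting bound on $\mathbb E\phi'(M)$ persists as the subclass increases. As $\phi$ is arbitrary, (a) follows.

(b) Here $b\le0$, because $u(x)+v(x)\le0$. Hence $0\le M\le\|G\|:=\sup_{\mathcal F}|G|$. Marginals of log-concave functions are log-concave [17], so $H(t)=\mathbb P(M\le t)$ is log-concave, first for finite subclasses and then in the limit. Once we know that $H>0$ on $(0,\infty)$, it follows that $H$ is locally absolutely continuous there, with

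$$H'(t)\le\frac{2H(t)}t\log\frac{H(t)}{H(t/2)}. \tag{2}$$

A change of variables shows that a centered Gaussian vector $V$ of rank at most $N$ satisfies, for any norm,

$$\mathbb P(\|V\|\le\rho a)\ge\rho^N\,\mathbb P(\|V\|\le a)\qquad(0<\rho\le1). \tag{3}$$

Cut $Q^2$ into $N$ equal cubes, and let $\bar f$ be the conditional mean of $f$ on each cube under $\mu\otimes\mu$. The processes $G(\bar f)$ and $G(f-\bar f)$ are independent, and the first has rank at most $N$. By Dudley's bound and the uniform Hölder property, their expected norms are at most $C$ and $CN^{-c}$.

For $t\le1$, choose $N\le Ct^{-C}$ so that the second expectation is at most $t/8$. Markov's inequality and (3) give $H(t/2)\ge\frac14(t/C)^N$. So (2) yields

$$H'(t)\le C\,H(t)\,(1+t^{-C})\qquad(t>0). \tag{4}$$

(c) Now $M=\|G\|$ and $G\ne0$. If $G$ has rank at least $j$, then $H(t)=O(t^j)$, as one sees from $j$ linearly independent coordinates. In particular $H(0)=0$. If the rank is infinite, (4) therefore bounds $H'$. If it is a finite number $N$, use (2) with $H(t)=O(t)$ and $H(t)\le2^NH(t/2)$. ∎

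**Remark 1.** These arguments follow classical patterns: see [18] for the integration by parts and [19] for the use of log-concavity. Bounds like (a) appear in [6] and [20, Lemma C.10]. Finite centered maxima without a floor are treated in [21].

**Theorem 1.** *Let $d<2\min(p,2)$. For all laws $\mu,\nu$ on $Q$, all $h\ge2$ and all $t$,*

$$\mathcal E(t):=\big|\mathbb P(T>t)-\mathbb P(M>t)\big|\le C\,\mathbb Ee^{-|M-t|/r}+Ce^{-h}. \tag{5}$$

*Consequently:*

*(a) under a variance floor, $\sup_t\mathcal E(t)\le C\big(1+\underline\sigma^{-2}\,\mathbb E\sup_{\mathcal F}G\big)\,r$;*

*(b) if $\mu=\nu$, then $\mathcal E(t)\le C(1+t^{-C})\,r$ for $t>0$;*

*(c) if $\mu=\nu$ and $p\le1$, then $\sup_t\mathcal E(t)\le C_\mu r$, where $C_\mu$ depends also on $\mu$.*

**Theorem 2.** *Statement (1) holds for $(d,p)$ if and only if $d=1$ and $p_*\le p\le1$.*

**Remark 2.** We have $r\le Ch^{-\kappa}$ whenever $d\le3$ and $p\ge p_*d$. For $s\le3/2$ this follows from $\kappa<1/6$. Otherwise $s=d/p$, and the condition $p/d-1/2\ge\kappa$ reads $12(p/d)^2+6(p/d)-7\ge0$, that is, $p/d\ge p_*$.

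So Theorem 1(c) gives the "if" part of Theorem 2. Parts (a) and (b) cover, with the corrected maximum, the choice $p\approx d$ recommended in [1] for point clouds in up to three dimensions.

**Remark 3.** The dependence on $\mu$ in (c) is unavoidable. For a two-point law with one mass much smaller than $1/h$, we have $T=0$ with high probability, while $M>0$ almost surely.

*Proof of Theorem 1.* Let $\theta(a)=1/(1+e^{-a})$ and $w=\theta'=\theta(1-\theta)$. The first three derivatives of $w$ are bounded in absolute value by $Cw$. Also $w(a)\asymp e^{-|a|}$ and $|\theta(a)-\mathbf 1_{a>0}|\le e^{-|a|}$. Hence

$$|a-a'|\le C\quad\Longrightarrow\quad w(a)\asymp w(a')\ \text{ and }\ |\mathbf 1_{a>0}-\theta(a')|\le Cw(a'). \tag{6}$$

Put $L(z)=(F(b+z)-t)/r$, with all processes restricted to $\mathcal F_K$. Lemma 1 gives $|\partial_\xi^jL|\le Ch^{j/6}$ for admissible $\xi$ and $j=1,2,3$. By the chain rule,

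$$|\partial_\xi^3\phi(L)|\le C\sqrt h\;w(L)\qquad\text{for }\phi=\theta\text{ and for }\phi=w. \tag{7}$$

*Replacement.* Fix $n\ge h$. The sum $S_{2n}$ consists of $n$ independent blocks $(\xi'+\xi'')/\sqrt{2n}$. Replace them one at a time by independent copies of $\xi_1/\sqrt n$, which produces a copy of $S_n$. A block and its replacement have the same mean and covariance, and each is an admissible vector times a factor at most $\sqrt{2/n}$.

Let $U,U'$ be the sums before and after one replacement, and let $V$ be their common part. Expand $\phi(L)$ to second order at $V$. The expectations of the polynomial terms agree. On the segments from $V$ to $U$ and to $U'$, the function $L$ varies by at most $C$, so $w(L)\le Cw(L(U))$ there. By (7),

$$\big|\mathbb E\phi(L(U'))-\mathbb E\phi(L(U))\big|\le C\sqrt h\,n^{-3/2}\,\mathbb Ew(L(U)). \tag{8}$$

Do this for $n=2^{J-1}h,\dots,2h,h$. Over all replacements, the coefficients in (8) add up to at most $C\sum_{j\ge0}2^{-j/2}\le C$. The case $\phi=w$, with $1+a\le e^a$, shows that $\mathbb Ew(L(\cdot))$ never exceeds $C\,\mathbb Ew(L(S_{2^Jh}))$ along the way. The case $\phi=\theta$ then bounds the total change of $\mathbb E\theta(L(\cdot))$ by a constant times the same quantity.

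Let $J\to\infty$. The ordinary CLT in the fixed finite-dimensional space $\mathbb R^{\mathcal F_K}$ gives

$$\mathbb Ew(L(S_h))+\big|\mathbb E\theta(L(S_h))-\mathbb E\theta(L(G))\big|\le C\,\mathbb Ew(L(G)). \tag{9}$$

*Removing the net.* The map $f\mapsto(b+S_h)(f)$ is $\sqrt h$-Lipschitz, and $\sqrt h\,2^{-K}\le r$. By Lemma 1, always

$$|(T-t)/r-L(S_h)|\le C .$$

For $G$, the increment from a level-$k$ node to its parent has standard deviation at most $C2^{-k}$. By a union bound, outside an event of probability at most $\sum_{k>K}2\exp(-2^{ks})\le Ce^{-h}$, every such increment with $k>K$ is at most $C2^{k(s/2-1)}$ in absolute value. These bounds sum to at most $C\sqrt h\,2^{-K}\le Cr$. Since $b$ is $\sqrt h$-Lipschitz and $\bigcup_k\mathcal F_k$ is dense, outside that event

$$|(M-t)/r-L(G)|\le C .$$

Combining these two estimates with (6) and (9),

$$\mathcal E(t)\le C\,\mathbb Ew(L(G))+Ce^{-h}\le C\,\mathbb Ee^{-|M-t|/r}+Ce^{-h}.$$

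This is (5). Parts (a)–(c) follow from Lemma 2 and $\int e^{-|a|/r}da=2r$. In (b), the event $M<t/2$ contributes at most $e^{-t/(2r)}\le2r/t$. In (c), a point mass gives $T=M=0$. ∎

## 3 Counterexamples

This section proves the "only if" part of Theorem 2. Nothing in it is needed for Theorem 1. Both samples now have law $\mu$, and we write $e_h(\mu)=\mathbb ET$ and $m(\mu)=\mathbb EM_\Phi$.

If $p\le1$ and $m(\mu)<\infty$, then (1) implies

$$e_h(\mu)-m(\mu)=O(h^{-\alpha})\qquad\text{for every }\alpha<\kappa. \tag{10}$$

Indeed, $T$ and $M_\Phi$ deviate from their means by more than $a$ with probability at most $2e^{-ca^2}$, by the bounded difference and Gaussian concentration inequalities [22]. Then (1) keeps $e_h(\mu)$ bounded, and integrating (1) over $0\le t\le\log h$ gives (10).

### 3.1 Powers above one

Let $p>1$. Taking $x=y$ in the definition of $\Phi_p$ gives $v=-u$. Then $|u(x)-u(y)|\le\|x-y\|^p$ on $\mathbb R^d$ forces $u$ to be constant, so $M_\Phi=0$.

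Let $\mu$ be uniform on two disjoint closed balls. Then $T$ is at least a constant times $h^{-1/2}$ times the absolute difference of the two sample counts in one ball. By the CLT, $\liminf_h\mathbb P(T>t)>0$ for every $t\ge0$, and (1) fails.

### 3.2 Unseen mass

Let $p\le1$ and $d\ge2p$. This includes the usual distance $W_1$ in every dimension $d\ge2$, where $\Phi_1$ is the correct dual class. We use the Sudakov–Fernique inequality [22]: increasing the variances of the increments of a centered Gaussian process does not decrease its expected supremum.

*The function $m$ is unbounded on finitely supported laws on $Q$.* There is a $p$-Hölder map from $Q$ onto the unit square that preserves Lebesgue measure: a projection if $d\ge2$, and Hilbert's curve if $d=1$. For uniform samples in the square, $\mathbb EW_1\ge c\sqrt{\log h/h}$ [23]. Hence $e_h(\mathrm{Leb})\to\infty$.

In $T=\sup_u h^{-1/2}\sum_i(u(X_i)-u(Y_i))$, we may multiply the terms by independent random signs without changing the law. Replacing the signs by standard Gaussians costs at most a factor $\sqrt{\pi/2}$ in expectation. Given the data, the new process has variance at most $4\operatorname{Var}_\lambda u$, where $\lambda$ is the pooled empirical law. Sudakov–Fernique gives $e_h(\mathrm{Leb})\le\sqrt\pi\,\mathbb Em(\lambda)$, which proves the claim.

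We need three further facts.

1. If $\mu\ge\tau\lambda$, then $\operatorname{Var}_\mu\ge\tau\operatorname{Var}_\lambda$, so $m(\mu)\ge\sqrt\tau\,m(\lambda)$.
2. The function $m$ is weakly lower semicontinuous, being a supremum of expected finite maxima. It is continuous on the laws carried by a fixed finite set.
3. If $\mu$ has finite support, then $e_h(\mu)\to m(\mu)$, by the CLT and boundedness of second moments.

Start from any finitely supported $\mu_0$, and put $m_\infty=m(\mu_0)+1$. By the claim, facts 1 and 2 and the intermediate value theorem, we can choose finitely supported laws

$$\mu_j=(1-\tau_j)\mu_{j-1}+\tau_j\lambda_j,\qquad m(\mu_j)=m_\infty-2^{-j},$$

with $\tau_j>0$ as small as we wish. Having chosen $\mu_j$, take an integer $h_j\ge\exp(2^j)$ with $e_{h_j}(\mu_j)\le m(\mu_j)+2^{-j-2}$. Keep the later weights summable and so small that the total variation limit $\mu$ satisfies $e_{h_j}(\mu)\le m(\mu_j)+2^{-j-1}$.

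Fact 2 gives $m(\mu)\le m_\infty$. Fact 1, with $\lambda=\mu_j$ and $\tau=\prod_{i>j}(1-\tau_i)\to1$, gives equality. Thus $m(\mu)$ is finite, but

$$m(\mu)-e_{h_j}(\mu)\ge2^{-j-1}\ge\frac1{2\log h_j},$$

which contradicts (10). Letting $\lambda_j$ charge the $j$-th point of a dense sequence makes the support contain $Q$.

A variance floor does not help. Start from $\mu_0=(\delta_0+\delta_z)/2$ with $z$ far from $Q$. In maximizing $G$, the value $u(z)$ may be moved to an end of its permitted interval. Then $|u(z)-u(0)|\ge1$, so this example has a floor.

### 3.3 Unresolved pairs

Let $d=1$, $1/2<p<1$ and $\alpha>p-1/2$. On the laws on $[0,1]$, each $e_h$ is weakly continuous. So is $m$: by the chaining estimate above, it is a uniform limit of expected maxima over finite nets. Hence the sets

$$\mathcal A_B=\{\mu:|e_h(\mu)-m(\mu)|\le Bh^{-\alpha}\text{ for all }h\ge2\},\qquad B=1,2,\dots,$$

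are closed. We show that they have empty interior. By Baire's theorem a generic law, which has full support, then lies in none of them. For $p<p_*$ we may take $\alpha<\kappa$, contradicting (10).

Suppose that $\mathcal A_B$ has an interior point, which we may take to have a bounded density. Its quantiles $x_i$ of orders $i/(n+1)$, $1\le i\le n$, are separated from each other and from $1$ by at least some $D\asymp1/n$. Put $y_i=x_i+\eta$, where $\eta/D$ is a small constant. Let $\mu'$ be uniform on the $x_i$, and let $\mu''$ be uniform on all $2n$ points. Both lie in $\mathcal A_B$ for large $n$.

For $\mu''$, the process $G$ is a Gaussian signed measure $\gamma$ of total mass zero, and $M_\Phi$ is the least cost of moving $\gamma^+$ to $\gamma^-$. An optimal plan moves the mass $\min(\gamma(x_i)^+,\gamma(y_i)^-)$ from $x_i$ to $y_i$. Otherwise $x_i$ sends mass over a distance $\ell\ge D/2$, and $y_i$ receives mass over a distance $\ell'\ge D/2$. Exchanging the destinations would save, per unit mass, at least

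$$\ell^p+\ell'^p-(\ell+\ell')^p-2\eta^p\ge(2-2^p)(D/2)^p-2\eta^p>0 .$$

The coordinates of $\gamma$ have variance $(1+o(1))/n$ and vanishing correlations. So these short moves carry expected total mass at least $c\sqrt n$, while all moves together carry expected mass at most $\sqrt n$.

Merging each $y_i$ with $x_i$ turns $\gamma$ into the Gaussian measure of $\mu'$. It removes the short moves and raises the unit cost of any other move by at most $2\eta D^{p-1}$. Since $p<1$ and $\eta/D$ is small,

$$m(\mu'')-m(\mu')\ge(c\eta^p-2\eta D^{p-1})\sqrt n\ge c_1\eta^p\sqrt n .$$

The triangle inequality gives $|e_h(\mu'')-e_h(\mu')|\le2\sqrt h\,\eta^p$. With $h=\lfloor c_1^2n/16\rfloor$ we obtain

$$2Bh^{-\alpha}\ge\tfrac12c_1\eta^p\sqrt n\asymp h^{1/2-p},$$

which is false for large $n$. This completes the proof of Theorem 2. ∎

The same example shows that the power of $h$ in Theorem 1(c) is optimal for $1/2<p\le2/3$.

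### 3.4 Comparison with earlier proofs

| Work | Range | Exponent at $d=p=1$ | Main imported tools |
|---|---|---|---|
| [2] | finite support | no rate | CLT, delta method |
| [3] | Donsker classes of potentials | no rate | functional CLT, delta method |
| [1] | all $d,p$ (claimed) | $1/13$ | high-dimensional CLT, anti-concentration inequality |
| Theorem 1 | $d<2\min(p,2)$ | $1/6$ | ordinary CLT, entropy bounds, log-concavity |

The two lemmas that [1] imports are replaced here by the Taylor estimate (8) and the direct arguments of Lemma 2. We do not claim that $1/6$ is optimal in general. For $d=p=1$, the much deeper Komlós–Major–Tusnády coupling [24] gives a faster rate.

## 4 Conclusion

A nested soft maximum and a logistic cutoff reduce the Gaussian approximation of the Wasserstein statistic to a third-order Taylor estimate. This proves the theorem of [1] for every pair $(d,p)$ at which it holds, and the counterexamples exclude all other pairs.

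For $p>1$ the same proof applies to the corrected maximum $M$, but that extension is not complete. It omits $d\ge2\min(p,2)$, its rate is slower than $h^{-\kappa}$ when $p<p_*d$, and its uniformity near $t=0$ uses a variance floor. Bootstrap consistency, which [1] sketches in a remark, is a separate question and is not treated here.
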